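\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mbox{\sc opt}}
\newcommand{\bet}{\mbox{\sc bet}}
\newcommand{\QED}{\hfill\rule{7pt}{7pt}\medskip}
\begin{document}

\begin{center}
{\Large\bf Buffer Management with Class Segregation: How the Optimal}\\[3pt]
{\Large\bf Competitive Ratio Depends on the Number of Queues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\medskip

\noindent{\bf Abstract:} We study switches with $m$ queues, each with its own packet value and capacity. Itoh and Yoshimoto showed that {\sc greedy} is $(1+r)$-competitive for all capacities, where $r$ is the largest ratio of a value to the next higher one. We ask what the best online algorithm can guarantee on all switches with $m$ queues. For randomized algorithms against an oblivious adversary, we show that the optimal competitive ratio is
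\[
\frac{e}{e-1}-\exp\left(-\Theta\left(\sqrt{\ln m\,\ln\ln m}\right)\right).
\]
In particular, for every $m$ the ratio $e/(e-1)$ can be beaten by an amount that is independent of the values and capacities, and this amount decays more slowly than any power of $m$. The same formula holds for deterministic algorithms if all capacities are at least $m$. For unit values and a common capacity $B\ge m$, the constant hidden in $\Theta$ is $1+o(1)$.\medskip

\noindent{\bf Key Words:} Online Algorithms, Competitive Ratio, Buffer Management, Class Segregation, Online Matching.

\section{Introduction}

A switch that offers Quality of Service (QoS) sorts its traffic into classes and stores each class in a separate queue. The queues share one output link, so serving one of them exposes the others to overflow. The switch has to choose without knowing the future traffic, and the competitive ratio measures what this ignorance costs. The ratio $e/(e-1)\approx1.582$ is known to be optimal when the number of queues is unlimited. A given switch, however, has a fixed number of queues, although its buffers may be very large and very unequal. This paper concerns how much an online algorithm can gain from that fact alone.

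\subsection{Multi-Queue Buffer Management}

We use the model of \cite{ABS,IY}. A {\it switch\/} has queues $Q_1,\ldots,Q_m$. Queue $Q_j$ holds at most $B_j\ge1$ packets, all of value $v_j>0$. An input $\sigma$ is a finite sequence of arrivals at nonintegral times, each addressed to one queue. An arriving packet can be accepted only if its queue has room. At each time $t=1,2,\ldots$, one stored packet may be sent. The {\it benefit\/} of an algorithm is the total value it sends. The switch is {\it unit-valued\/} if every $v_j$ is $1$. We allow equal values, but our lower bound also holds for strictly increasing values, as assumed in \cite{IY}.

\subsection{Main Results}

Let $\rho(m)$ be the supremum, over all switches with $m$ queues, of the optimal randomized competitive ratio, and put
\[
\Lambda=\sqrt{\ln m\,\ln\ln m}.
\]
We prove that $\rho(m)<e/(e-1)$ for every $m$, and that for large $m$,
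\begin{equation}\label{eq-main}
e^{-15\Lambda}\ \le\ \frac{e}{e-1}-\rho(m)\ \le\ e^{-(1-o(1))\Lambda}
\end{equation}
(Theorems \ref{thm-upper} and \ref{thm-lower}). Thus the smallest switch that forces a ratio within $\varepsilon$ of $e/(e-1)$ has $\exp(\Theta(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)))$ queues, and no choice of values and capacities makes this number polynomial in $1/\varepsilon$. The bounds (\ref{eq-main}) also hold for the unit-valued switch with any common capacity $B\ge1$. They hold for deterministic algorithms as well if the supremum is restricted to switches with all $B_j\ge m$.

For the unit-valued switch with a common capacity $B\ge m$, we find the constant in the exponent. Both the deterministic and the randomized optimal ratios are
\[
\frac{e}{e-1}-e^{-(1+o(1))\Lambda}
\]
(Theorems \ref{thm-unit} and \ref{thm-lower}). For general switches we do not determine this constant. Our improvement over $e/(e-1)$ is numerically very small, and we make no claim about running time.

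\subsection{Related Works}

Al-Bawani and Souza \cite{ABS} introduced class segregation and proved the bound $1+r$ for {\sc greedy} with equal capacities. Itoh and Yoshimoto \cite{IY} extended it to arbitrary capacities and showed that it is then tight. Kawahara et al.\ \cite{KKM} found the exact ratio of {\sc greedy} for equal capacities. With unit capacities, no deterministic algorithm is better than $(2-\max_jv_j/\sum_jv_j)$-competitive \cite{ABS}, so our deterministic bounds need some assumption on the capacities.

Table \ref{tab} lists results for unit values. The upper bounds of Azar and Richter \cite{AR} and of Azar and Litichevskey \cite{AL} come from a reduction to online bipartite matching \cite{KVV}. Combined with the vertex-weighted algorithm of Aggarwal et al.\ \cite{AGKM}, this reduction gives the randomized ratio $e/(e-1)$ for every switch (see also \cite{HJPSZ} for a more general setting). Results on matching with bounded degree \cite{BJN} give no improvement in terms of $m$, because the degree here is $\sum_jB_j$.

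\begin{table}[htb]
\caption{Competitive Ratios (Unit Values, Common Capacity $B$)}\label{tab}
\begin{center}\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||l|l|}\hline
Setting & Upper Bound & Lower Bound\\\hline
randomized, $m=2$ & $16/13$ \cite{BM} & $16/13$ \cite{AS}\\
randomized, large $m$ & $\frac e{e-1}+o(1)$ \cite{AR} & $\frac e{e-1}-o(1)$ \cite{B}\\
deterministic, large $m$ & $\frac e{e-1}+O(\frac{\ln m}{B})$ \cite{AL} & $\frac e{e-1}-o(1)$ \cite{AS,B}\\\hline
this paper, randomized, any $B$ & $\frac e{e-1}-e^{-15\Lambda}$ & $\frac e{e-1}-e^{-(1-o(1))\Lambda}$\\
this paper, deterministic, $B\ge m$ & $\frac e{e-1}-e^{-(1+o(1))\Lambda}$ & $\frac e{e-1}-e^{-(1-o(1))\Lambda}$\\\hline
\end{tabular}
\end{center}
\end{table}

The closest work is that of Bienkowski \cite{B}. He showed by a recursive construction that $e/(e-1)$ is optimal as $m\to\infty$, and he left the case of finite $m$ open. Our lower bound uses his recursion, with different branching factors and a different analysis. The main contribution lies in the upper bounds. To our knowledge, no earlier result gives, for general $m$, a bound below $e/(e-1)$ that is uniform in the capacities, even for unit values.

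Our starting point is the price analysis of online matching \cite{DJK,EFFS}, whose slack was studied by Feige \cite{F} on the triangular graph. Mihail and Tr\"obst \cite{MT} proved concentration bounds for the size of the matching. We need the individual prices to be concentrated, and we obtain this from an isoperimetric inequality of Margulis--Talagrand type \cite{T}.

\section{Preliminaries}

\subsection{Notations and Terminologies}

Let $\opt(\sigma)$ be the optimal offline benefit. An online algorithm is {\it $c$-competitive\/} if its expected benefit is at least $\opt(\sigma)/c$ for every fixed $\sigma$. We write $\beta=1-1/e\approx0.632$ and $x^+=\max\{x,0\}$, and $v_p$ is the value of a packet $p$. All constants hidden in $O(\cdot)$ are absolute, and all $o(1)$ terms depend on $m$ only. An interval of times is a set of consecutive positive integers, and its length is its cardinality.

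The following reduction is from \cite{AR,AL}. Give $Q_j$ a set of $B_j$ {\it cells}, and assign the $n$th packet $p$ arriving at $Q_j$, accepted or not, to cell $n\bmod B_j$. The next packet of that cell is the {\it successor\/} of $p$. The {\it life\/} $I_p$ is the interval of times after the arrival of $p$ and before that of its successor. It may be empty, and it is infinite if $p$ has no successor. So the live packets of $Q_j$ are always its last $B_j$ arrivals, or all of them if there are fewer.

A {\it matching\/} is a set of pairs $(p,t)$ with $t\in I_p$ in which no packet or time occurs twice. Its value is the total value of its packets. A {\it fractional matching\/} puts weights $x_{p,t}\ge0$ on such pairs, with total at most $1$ at each packet and each time, and its value is $\sum v_px_{p,t}$.

\begin{lemma}\label{lem-match}
The maximum value of a matching is $\opt(\sigma)$. If a matching is built online, then an online algorithm obtains at least its value.
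\end{lemma}
{\bf Proof:} Packets of one queue are interchangeable. Hence we may let an optimal schedule always send the oldest stored packet of a queue, and replace that packet by the new one whenever it would reject an arrival at a nonempty queue. Then $Q_j$ always holds a suffix of its arrivals of length at most $B_j$, so only live packets are sent.

Conversely, given a matching, accept whenever possible, and at time $t$ serve the queue of the packet matched to $t$. By induction on the events, $Q_j$ holds at least as many packets as it has live packets not matched so far. So every prescribed transmission succeeds. \QED

The next lemma adapts the rounding of \cite{AL} to values and unequal capacities. It is proved in Appendix \ref{app-round}.

\begin{lemma}\label{lem-round}
If a fractional matching is built online and deterministically, then a deterministic online algorithm obtains at least its value divided by $1+(1+\ln m)/\min_jB_j$.
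\end{lemma}

We also use the following form of Talagrand's inequality \cite{T}, which is proved for general product spaces in Appendix \ref{app-iso}.

\begin{lemma}\label{lem-iso}
Let $A,P_1,\ldots,P_n$ be events in a product of $n$ probability spaces. Suppose that, for each $i$, every point of $A\setminus P_i$ stays in $A$ under any change of its $i$th coordinate. Then $\Pr[A](1-\Pr[A])\le\E\sqrt{\sum_i\one_{P_i}}$.
\end{lemma}

\subsection{Auctions}

Suppose that every packet $p$ has a {\it bid\/} $b_p\in[0,\beta v_p]$. A packet is {\it pending\/} if it is live and has not been selected. At each time $t$, the {\it auction\/} selects the pending packet with the highest bid, if there is one, breaking ties by arrival order. This builds a matching online. The {\it price\/} $\pi_t$ is the highest pending bid, and $\pi'_t$ is the second highest; missing bids count as $0$. Prices are eventually $0$.

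Let $\pi^{-p}_t$ be the price in the run without $p$, in which all other lives and bids are unchanged. Define
\[
\theta_p=\min\bigl(\{\beta v_p\}\cup\{\pi_t:t\in I_p\}\bigr),\qquad
\theta^-_p=\min\bigl(\{\beta v_p\}\cup\{\pi^{-p}_t:t\in I_p\}\bigr).
\]
The two runs make the same selections until $p$ is selected. So $p$ is selected if $b_p>\theta_p^-$, and it is not selected if $b_p<\theta^-_p$. The following facts are standard (cf.\ \cite{KVV,DJK,F}).

\begin{lemma}\label{lem-remove}
The pending set of the full run always consists of the pending set of the run without $p$ and at most one extra packet. Hence $\pi'_t\le\pi^{-p}_t\le\pi_t$ and $\theta^-_p\le\theta_p$. Moreover, $\sum_p\sum_t(\pi_t-\pi_t^{-p})\le\sum_t\pi_t$.
\end{lemma}
{\bf Proof:} When $p$ arrives, it is the extra packet. Other arrivals and ends of lives preserve the assertion. The two runs make the same selection unless the full run selects the extra packet. In that case the packet selected by the other run, if any, becomes the extra one, and the extra bid falls by $\pi_t-\pi_t^{-p}$. So $\sum_t(\pi_t-\pi_t^{-p})$ is at most $b_p$, and it is $0$ if $p$ is never selected. The selected bids add up to $\sum_t\pi_t$. \QED

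\subsection{Overview for BET}

Our algorithm \bet\ runs the auction with independent random bids. Let $K_0$ be a sufficiently large absolute constant, and let $K$ be the least integer with $K\ge K_0$ and $(120K)^{(K+2)(K-4)}\ge m$. Put
\[
\gamma=\frac1{40K},\qquad\lambda=\frac\gamma3,\qquad\delta=\lambda^{K+2},\qquad w=\frac{\delta^{20}}4,
\]
so that $m\delta^{K-4}\le1$. For $1\le k\le K$, let $a_k=1/2+(4k-2)\gamma$ and $w_k=w\lambda^{K-k}$. The {\it windows\/} $(a_k,a_k+2\gamma)$ lie in $(0.5,0.6)$.

Each packet has a {\it stage\/} $k\in\{0,\ldots,K\}$, and $b_p/v_p$ is drawn from $[0,\beta]$ with density
\[
\frac1{1-y}+\psi_k(y).
\]
Here $\psi_0=0$. For $k\ge1$, the function $\psi_k$ is $w_k$ on $[a_k,a_k+\gamma)$, is $-w_k$ on $[a_k+\gamma,a_k+2\gamma)$, and is $0$ elsewhere. All these densities lie between $1$ and $3$. Stage $0$ gives the distribution of \cite{AGKM}.

Let $z_p=\E[\theta^-_p]/v_p$, and call $p$ {\it heavy\/} if $z_p\le1/2$. The last packet of a cell has $z_p=0$ and is heavy. Cut the sequence of packets of each cell after every heavy packet, and call the pieces {\it games}. The first packet of a game has stage $1$. A packet $p$ of stage $k\ge1$ has one of three outcomes, which sets the stage of the next packet of its game, if any.
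\begin{itemize}
\item If $z_p\le a_k$, the game is {\it won}, and its remaining packets have stage $0$.
\item If $z_p\ge a_k+2\gamma$, the next packet also has stage $k$.
\item Otherwise $p$ {\it loses}. If $k<K$, the next packet has stage $k+1$. If $k=K$, the game is {\it ruined}, and its remaining packets have stage $0$.
\end{itemize}
A heavy packet of positive stage wins, so every game is either won or ruined. When the successor of $p$ arrives, $z_p$ is determined by the input so far and the distributions already fixed. Thus \bet\ is an online algorithm. {\it The stages and games depend only on $\sigma$}, and not on the bids actually drawn.

The idea is as follows. The perturbation $\psi_k$ is a bet that $\theta_p^-/v_p$ does not fall in the $k$th window. The stakes grow so fast that one win repays all earlier losses, so the adversary has to ruin many games. A ruined game produces $K$ nested intervals of high prices. If the usual analysis is nearly tight, we show that each interval is typically shorter than the previous one by a factor of $1/\delta$. With only $m$ queues there is no room for that many time scales.

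\section{Upper Bounds}

This section proves the following two theorems.

\begin{thm}\label{thm-upper}
For every $m$ there is $\eta_m>0$ such that \bet\ is $(\frac e{e-1}-\eta_m)$-competitive on every switch with $m$ queues. For all large $m$ we have $\eta_m\ge e^{-15\Lambda}$, and every switch with $\min_jB_j\ge m$ has a deterministic $(\frac e{e-1}-e^{-15\Lambda})$-competitive algorithm.
\end{thm}

\begin{thm}\label{thm-unit}
The unit-valued switch with $m$ queues of common capacity $B\ge m$ has a deterministic $(\frac e{e-1}-e^{-(1+o(1))\Lambda})$-competitive algorithm.
\end{thm}

They rest on two lemmas about matchings.

\begin{lemma}\label{lem-main}
On every switch with $m$ queues, the matching of \bet\ has expected value at least $(\beta+\delta^{21}/4)\opt(\sigma)$.
\end{lemma}

\begin{lemma}\label{lem-unit}
On the unit-valued switch with $m$ queues of any common capacity $B$, a fractional matching of value at least $(\beta+e^{-(1+o(1))\Lambda})\opt(\sigma)$ can be built online and deterministically.
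\end{lemma}

Indeed, the choice of $K$ gives $K^2\ln K=(1+o(1))\ln m$, and hence $\ln(1/\delta)=(1+o(1))\Lambda/\sqrt2$. Since $21/\sqrt2<15$, Lemmas \ref{lem-match} and \ref{lem-main} give the randomized part of Theorem \ref{thm-upper}. The probabilities that \bet\ selects $p$ at time $t$ form a fractional matching that is determined online. Apply Lemma \ref{lem-round} to it and to the matching of Lemma \ref{lem-unit}. The loss is $O(\ln m/m)$, which is negligible compared with $e^{-15\Lambda}$. This gives both deterministic statements.

\subsection{Proof of Lemma \ref{lem-main}}

Fix a nonempty $\sigma$, scale the values so that $\opt(\sigma)=1$, and fix a matching $M$ of value $1$. We write $p\notin M$ and $t\notin M$ for packets and times that do not occur in $M$. By Lemma \ref{lem-match}, $\sum_t\pi_t\le1$. Put $u_p=(\beta-z_p)v_p$, and put $s_t=\E[\pi_t-\theta_p^-]$ for $(p,t)\in M$. These numbers are nonnegative. Define the {\it slack\/}
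\[
S=\sum_{(p,t)\in M}s_t+\sum_{t\notin M}\E\pi_t+\sum_{p\notin M}u_p,
\qquad\mbox{so that}\qquad\sum_t\E\pi_t+\sum_pu_p=\beta+S.
\]
For a packet $p$ of stage $k$, let $g_p(z)=\int_z^\beta(1-y)\psi_k(y)\,dy$. As $b_p$ is independent of $\theta_p^-$,
\[
\E\bigl[(v_p-b_p)\one_{p\ \rm selected}\bigr]=u_p+v_p\,\E g_p(\theta_p^-/v_p).
\]
Therefore the matching of \bet\ has expected value
\begin{equation}\label{eq-value}
\beta+S+G,\qquad\mbox{where}\quad G=\sum_pv_p\,\E g_p(\theta^-_p/v_p).
\end{equation}
Each $g_p$ is $w$-Lipschitz and vanishes at $\beta$, so $|G|\le w\sum_pu_p\le w(1+S)$. If $S\ge\delta^{20}$, then $S+G\ge\delta^{20}/2$, and we are done. For the rest of the proof, including the claims, we assume that
\[
S<\delta^{20}.
\]

We need some more definitions. For $t\in I_q$, let $c_q(t)$ be the minimum of $\beta v_q$ and the prices at the times of $I_q$ before $t$. Let $H_t$ be the largest $c_q(t)$ over the packets pending at $t$, or $0$ if there are none. For $0<x<\pi_t$, let $C(t,x)$ be the maximal interval containing $t$ on which all prices exceed $x$. A time $t$ with $\pi_t>0$ is {\it stalled\/} if some interval starting at $t$ has length at least $\delta\,|C(t,(1-\gamma)\pi_t)|$ and has all its prices above $(1-\delta^4)\pi_t$. We call such an interval a {\it witness\/} for $t$. Finally, the {\it weight\/} of a game is the value of one of its packets.

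\begin{claim}\label{cl-gap}
$\sum_t\E[\pi_t-\pi'_t]=O(\delta^{10})$ and $\sum_t\E[H_t-\pi_t]=O(\delta^5)$.
\end{claim}
\begin{claim}\label{cl-conc}
The sum $D=\sum_p\E\bigl[|\theta_p-z_pv_p|+|\theta^-_p-z_pv_p|\bigr]$ is $O(\delta^5)$.
\end{claim}
\begin{claim}\label{cl-stall}
$\E\sum_{t\ {\rm stalled}}\pi_t=O(\delta)$.
\end{claim}
\begin{claim}\label{cl-ruin}
The total weight $R$ of the ruined games is $O(\delta)$.
\end{claim}
\begin{claim}\label{cl-heavy}
The total weight $V$ of all games is at least $1/7$.
\end{claim}

The claims are proved in Section \ref{sec-claims}. Let $p$ have stage $k\ge1$. Then $g_p(z)=w_k\gamma^2$ for $z\le a_k$, $g_p(z)=0$ for $z\ge a_k+2\gamma$, and $g_p(z)\ge-w_k\gamma$ in between. So the sum of $g_p(z_p)$ over a game won at stage $k$ is at least
\[
w_k\gamma^2-\gamma\sum_{i<k}w_i\ \ge\ w_k\gamma^2\Bigl(1-\frac1{3(1-\lambda)}\Bigr)\ \ge\ \frac{w_1\gamma^2}2\ \ge\ w\lambda^{K+1}=120Kw\delta .
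\]
Over a ruined game the sum is at least $-\gamma\sum_iw_i\ge-w$. By the Lipschitz bound and Claims \ref{cl-conc}, \ref{cl-ruin} and \ref{cl-heavy},
\[
G\ \ge\ 120Kw\delta\,(V-R)-wR-wD\ \ge\ w\delta\,(15K-O(1))\ \ge\ w\delta,
\]
since $K\ge K_0$ is large. The lemma now follows from (\ref{eq-value}). \QED

\subsection{Proofs of Claims}\label{sec-claims}

\subsubsection{Proof of Claim \ref{cl-gap}}

Consider either the full run or a run without one packet. Its {\it history\/} before $t$ is the list of earlier selections and their prices. The history determines the pending set. Apart from ties, which have probability zero, all it says about the bid of a pending packet $q$ is that $b_q<c_q$, where $c_q$ is $c_q(t)$ computed in that run. So, given the history, the pending bids are independent, and $b_q$ has a density on $[0,c_q]$ that varies by a factor of at most $3$. In particular, this density lies between $1/(3c_q)$ and $3/c_q$.

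Let $X$ and $Y$ be the highest and second highest pending bids, let $H=\max_qc_q$, and let $\E'$ denote expectation given the history. For any $h\ge0$ determined by the history, we show that
\begin{align}
H&\le6\,\E'X,\label{eq-a}\\
\E'[H-X]&\le6\sqrt{\E'X\cdot\E'[X-Y]},\label{eq-b}\\
\E'[X-Y]&\le18\sqrt{\E'X\cdot\E'(X-h)^+}+3\,\E'(h-X)^+.\label{eq-c}
\end{align}
We may assume that some packet is pending. A packet $q$ with $c_q=H$ satisfies
\[
\E'(b_q-x)^+\ge\frac{((H-x)^+)^2}{6H}\qquad\mbox{for all }x\ge0.
\]
Taking $x=0$ gives (\ref{eq-a}). Conditioning on the other bids and taking their maximum for $x$ gives $\E'[X-Y]\ge\E'[(H-X)^2]/(6H)$, and hence (\ref{eq-b}). Taking $x=h$ gives $(H-h)^+\le6\sqrt{\E'X\cdot\E'(X-h)^+}$.

Now let $q$ be any pending packet, and let $x_q$ be the highest other pending bid. Reflecting the interval $[x_q,c_q]$ shows that $\E'(b_q-x_q)^+\le3\,\E'[(c_q-b_q)\one_{b_q>x_q}]$. Summing over $q$ gives $\E'[X-Y]\le3\,\E'[H-X]$. Since $H-X\le(H-h)^++(h-X)^+$, we obtain (\ref{eq-c}).

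Fix $(p,t)\in M$. We apply (\ref{eq-c}) to the run without $p$, where $h$ is the minimum of $\beta v_p$ and the prices of that run at the times of $I_p$ before $t$. As $\theta^-_p\le\min\{X,h\}$,
\[
s_t\ge\E[\pi_t-X]+\E(X-h)^+ .
\]
We always have $\pi_t\ge X$. If $X<b_p<h$, then the full run selects $p$ at time $t$, and $\pi_t=b_p$. The density of $b_p$ is at least $1/v_p$, so $\E[\pi_t-X]\ge\E[((h-X)^+)^2]/(2v_p)$. Thus $\E(h-X)^+\le\sqrt{2v_ps_t}$. By Lemma \ref{lem-remove}, $\pi'_t\ge Y$. Hence, by (\ref{eq-c}) and the Cauchy--Schwarz inequality,
\[
\E[\pi_t-\pi'_t]\le\E[\pi_t-X]+\E[X-Y]\le s_t+18\sqrt{s_t\,\E\pi_t}+3\sqrt{2v_ps_t}.
\]
These terms add up to $O(\sqrt S)$, and the times $t\notin M$ add at most $S$. This proves the first bound. The second follows from the first by applying (\ref{eq-b}) to the full run and using Cauchy--Schwarz again. \QED

\subsubsection{Proof of Claim \ref{cl-conc}}

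Fix $t$ and $x\ge0$. By Lemma \ref{lem-remove}, the events $A=\{\pi_t>x\}$ and $P_q=\{\pi_t^{-q}\le x<\pi_t\}$ satisfy the hypothesis of Lemma \ref{lem-iso}, and each $P_q$ implies $\pi'_t\le x<\pi_t$. So Cauchy--Schwarz gives
\[
\Pr[\pi_t>x]\Pr[\pi_t\le x]\le\Bigl(\Pr[\pi'_t\le x<\pi_t]\cdot\sum_q\Pr[\pi^{-q}_t\le x<\pi_t]\Bigr)^{1/2}.
\]
Twice the integral of the left side over $x$ is the expected distance between two independent copies of $\pi_t$, which is at least $\E|\pi_t-\E\pi_t|$. Integrating, summing over $t$, and using Claim \ref{cl-gap} and Lemma \ref{lem-remove}, we get
\[
\sum_t\E|\pi_t-\E\pi_t|\le2\Bigl(\sum_t\E[\pi_t-\pi'_t]\cdot\sum_{q,t}\E[\pi_t-\pi_t^{-q}]\Bigr)^{1/2}=O(\delta^5).
\]
If $(p,t)\in M$, then $\theta^-_p\le\theta_p\le\pi_t$ and $\E\pi_t-z_pv_p=s_t$. So each of the two terms of $p$ in $D$ is at most $2s_t+\E|\pi_t-\E\pi_t|$. If $p\notin M$, then $\theta_p^-\le\theta_p\le\beta v_p$ shows that each term is at most $2u_p$. Hence $D=O(S+\delta^5)=O(\delta^5)$. \QED

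\subsubsection{Proof of Claim \ref{cl-stall}}

Let $Z_t=\sum_q(c_q(t)-\pi_t)^+$, where $q$ ranges over the packets pending at $t$. We consider three kinds of stalled times.

(a) {\it Times with $Z_t<\delta\pi_t$.} Condition on a history with a pending packet, and let $x>0$ solve $\sum_q(c_q(t)-x)^+=\delta x$. Then $Z_t<\delta\pi_t$ holds exactly when $\pi_t>x$. This has probability at most $\sum_q3(c_q(t)-x)^+/c_q(t)\le3\delta$. Since $\pi_t\le H_t$, Equation (\ref{eq-a}) shows that these times contribute at most $18\delta$ in total.

(b) {\it Times with $H_t>(1+\delta^4)\pi_t$.} Here $\pi_t\le(H_t-\pi_t)/\delta^4$, so the contribution is $O(\delta)$ by Claim \ref{cl-gap}.

(c) {\it All other stalled times.} Here $\pi_t\le Z_t/\delta$. So it suffices to show that the sum of $Z_t$ over these times has expectation $O(\delta^2)$. We bound the share of each packet $q$ in this sum. It is the total length of the real intervals $(\pi_t,c_q(t)]$ over the times $t$ of kind (c) at which $q$ is pending and $\pi_t<c_q(t)$. Call these times the {\it records\/} of $q$. The real intervals are disjoint and lie in $(\theta_q,\beta v_q]$. Hence the packets $q\notin M$ have a total expected share of at most $S$.

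Let $q$ occur in $M$. For $\tau=(1-\gamma/2)^iv_q$ with $i\ge0$, consider the records of $q$ with price in $((1-\gamma/2)\tau,\tau]$. A record has a lower price than all earlier times of $I_q$, so all these records $t$ give the same interval $C^*=C(t,(1-\gamma)\tau)$. Since $C^*\subseteq C(t,(1-\gamma)\pi_t)$, a witness for $t$ has length at least $\delta|C^*|$. It lies inside $C^*$, because $(1-\delta^4)(1-\gamma/2)\ge1-\gamma$.

Fix a witness for each of these records. Scan the records in order of time, and pick each one that is not in the witness of a record already picked. The picked witnesses are disjoint, so at most $1/\delta$ records are picked. Every record $t'$ considered lies in the witness of a picked record $t\le t'$, and then
\[
(1-\delta^4)\pi_t<\pi_{t'}<c_q(t')\le H_{t'}\le(1+\delta^4)\pi_{t'}\le(1+\delta^4)\pi_t .
\]
So these records contribute a total length of at most $2\delta^4\tau/\delta$. Summing over $i$, the share of $q$ is at most $4\delta^3v_q/\gamma\le4\delta^2v_q$. The values of the packets of $M$ add up to $1$, which completes the proof. \QED

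\subsubsection{Proof of Claim \ref{cl-ruin}}

Consider a ruined game in a queue of value $v$ and capacity $B$. For $1\le k\le K$, let $p_k$ be the packet that loses at stage $k$, and let $J_k$ be the union of the lives of the packets of stage $k$ in the game. The life of $p_k$ is nonempty because $z_{p_k}<\beta$. So $J_1,\ldots,J_K$ are consecutive nonempty intervals, and $J_k$ ends with $I_{p_k}$. They depend only on $\sigma$. We first show that
\begin{equation}\label{eq-length}
\ell:=|J_{K-1}\cup J_K|\ge\delta B .
\end{equation}

Let $p=p_K$. Since $z_p<0.6$ and $0.62<\beta$, Markov's inequality shows that, with probability at least $1/31$, some $t\in I_p$ has $\pi^{-p}_t<0.62v$. Fix $t\in I_p$. The queue has $B-1$ other live packets at time $t$, and all of them arrived after $p_{K-1}$. Let $N$ of them bid at least $0.62v$. If $\pi_t^{-p}<0.62v$, then the run without $p$ selected all these $N$ packets at earlier times of $J_{K-1}\cup J_K$, so $N<\ell$. Now $N$ is a sum of independent indicators with $\E N\ge(B-1)/100$. If $\ell<(B-1)/200$, Chebyshev's inequality gives $\Pr[N<\ell]\le400/(B-1)$, and a union bound over $t$ gives $1/31\le400\ell/(B-1)$. In either case $B\le12400\ell+1$, which implies (\ref{eq-length}).

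Next, for each outcome of the bids, we place every ruined game in the first of the following five classes that applies. It suffices to show that each class has expected weight $O(\delta)$.

(a) {\it Some packet $p$ of the game has $|\theta_p-z_pv|>\gamma v/4$.} The expected weight is at most $4D/\gamma=O(\delta)$.

(b) {\it Some $p_k$ does not occur in $M$.} Then $u_{p_k}\ge0.03v$, so the weight is $O(S)$.

(c) {\it Some pair $(p_k,t)\in M$ has $\pi_t-\theta_{p_k}>\delta^4v/2$.} The expected weight is at most $2S/\delta^4$.

For a game outside these classes, every packet $p$ of stage $k\geq1$ has $z_p>a_k$. Hence
\begin{equation}\label{eq-levels}
\pi_t>(a_k-\gamma/4)v\quad\mbox{on }J_k\cup\cdots\cup J_K,\qquad\theta_{p_k}<(a_k+9\gamma/4)v .
\end{equation}
Let $C_k$ be the maximal interval containing $J_k\cup\cdots\cup J_K$ on which all prices exceed $(a_k-\gamma)v$.

(d) {\it $|C_1|\ge mB/\delta$.} The game ends with a heavy packet. Its life comes after $J_K$ and contains a price of at most $(1/2+\gamma/4)v<(a_1-\gamma)v$. So the intervals $C_1$ of the games of this class in one cell are disjoint. The prices on each of them add up to at least $vmB/(2\delta)$. Since $\sum_t\pi_t\le1$, the cell contributes weight at most $2\delta/(mB)$. Thus each queue contributes at most $2\delta/m$, and the class has weight at most $2\delta$.

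(e) {\it All other ruined games.} If $|C_{k+1}|<\delta|C_k|$ held for all $k\le K-2$, we would have $|C_{K-1}|<m\delta^{K-3}B\le\delta B$, contrary to (\ref{eq-length}). So take $k\le K-2$ with $|C_{k+1}|\ge\delta|C_k|$, and take $t$ with $(p_k,t)\in M$. We show that $t$ is stalled. By (\ref{eq-levels}) and the failure of (c),
\[
v/2<(a_k-\gamma/4)v<\pi_t<(a_{k+1}-\gamma)v,\qquad\theta_{p_k}>(1-\delta^4)\pi_t .
\]
As $a_k<3/4$, we have $(1-\gamma)\pi_t>(a_k-\gamma)v$, and so $C(t,(1-\gamma)\pi_t)\subseteq C_k$. The interval $C_{k+1}$ contains the first time after $I_{p_k}$ but does not contain $t$, so it lies after $t$. The interval from $t$ to the end of $C_{k+1}$ is therefore covered by $I_{p_k}\cup C_{k+1}$. Its prices are at least $\theta_{p_k}$, and its length is at least $|C_{k+1}|\ge\delta|C_k|$. Hence it is a witness for $t$.

Different games give different times $t$, because $M$ is a matching. Since $v<2\pi_t$, Claim \ref{cl-stall} bounds the expected weight of this class by $O(\delta)$. \QED

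\subsubsection{Proof of Claim \ref{cl-heavy}}

Each game has exactly one heavy packet, so $V$ is the total value of the heavy packets. Let $V'$ be the total value of the packets of $M$ that are not heavy. If such a packet $p$ is matched to $t$, then $\E\pi_t\ge z_pv_p>v_p/2$. Hence $\sum_t\E\pi_t\ge V'/2$.

On the other hand, $\sum_t\E\pi_t=\sum_p\E[b_p\one_{p\ \rm selected}]$. A packet $p$ is selected with probability at most $3(\beta-z_p)$, so its term is at most $\min\{v_p,2u_p\}$. If $p$ is not heavy, then $2u_p\le0.3v_p$. Thus $V'/2\le0.3V'+V+2S$. It follows that $1\le V+V'\le6V+10S$, and so $V\ge1/7$. \QED

\subsection{Proof of Lemma \ref{lem-unit}}

We analyze the water-level algorithm of \cite{AL}. The symbols $S$, $K$, $\gamma$ and $a_k$ are defined afresh in this subsection.

The {\it level\/} of a packet is the fraction of it matched so far. At time $t$, the algorithm raises all live packets below level $y_t$ to that level, where $y_t\le1$ is as large as possible subject to a total raise of at most $1$. The total raise is exactly $1$ if $y_t<1$, and $y_t=1$ for all large $t$. Let $x_{p,t}$ be the raise of $p$ at time $t$, and let $Y_p$ be its final level. Fix a maximum matching $M$, and put
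\[
S=\sum_{p,t}x_{p,t}^2+\sum_{(p,t)\in M}(Y_p-y_t)+\sum_{p\notin M}Y_p+\sum_{t\notin M}(1-y_t).
\]
All terms are nonnegative. Integrate $1=e^{y-1}+(1-e^{y-1})$ over all raises. Since $e^{y-1}$ has slope at least $1/e$ on $[0,1]$,
\[
\sum_pY_p\ \ge\ \sum_p(e^{Y_p-1}-e^{-1})+\sum_t(1-e^{y_t-1})+\frac1{2e}\sum_{p,t}x_{p,t}^2\ \ge\ \beta|M|+\frac S{2e}.
\]
So it suffices to prove that $|M|\le e^{(1+o(1))\Lambda}S$. We will use the fact that the raises larger than $\varepsilon$ add up to at most $S/\varepsilon$.

Let $K$ be the least positive integer with $(48(K+1))^{K(K+1)/2}>16m$. Put $\gamma=1/(12(K+1))$ and $a_k=1/2-3\gamma k$ for $0\le k\le K+1$, so that $1/4\le a_k\le1/2$. For $0\le k\le K$, put
\[
\delta_k=(\gamma/4)^{K-k},\qquad\varepsilon_k=\gamma\delta_k/8,\qquad L_k=4mB\,\delta_0\cdots\delta_{k-1}.
\]
Then $L_K<B/4$. Cut the time axis after each $t$ with $y_t\ge a_k$, and call the pieces {\it $k$-periods}. The $(k+1)$-periods refine the $k$-periods. For $k\le K$, a $k$-period is {\it short\/} if its length is at most $L_k$. A packet is {\it born\/} at the first time of its life. A packet that is live during a $k$-period, but was born earlier, already has level at least $a_k$. Let $F_k$ be the number of packets of $M$ born in short $k$-periods.

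{\sf Counting in one period:} Fix a $k$-period $J$. Suppose that $f$ packets of $M$ are born in $J$, and that $f'$ of them reach level $a_k$. Let $s$ be the sum of $Y_p$ over the packets $p\notin M$ born in $J$. The $f-f'$ packets that stay below $a_k$ are matched in $M$ to times of $J$ other than the last. Each such time gives a total raise of $1$, below level $a_k$, to packets born in $J$. So
\begin{equation}\label{eq-period}
f-f'\le|J|-1\le f/2+s,\qquad\mbox{and hence}\quad f'\ge f/2-s.
\end{equation}
Also $f'\le mB$, since these $f'$ packets are all live at the last time of $J$. Thus $f\le2mB+2s$ and $|J|\le1+mB+2s$. If $|J|>4mB$, then $s\ge mB$ and $f\le4s$. This shows that $F_0\ge|M|-4S$.

{\sf Good times:} Let $T_k$ be the set of times $t$ in short $k$-periods with $a_{k+1}\le y_t\le a_k-\gamma$. By (\ref{eq-period}), at least $F_k/2-S$ packets born in short $k$-periods cross all levels in $(a_{k+1},a_{k+1}+\gamma)$. If a raise of such a packet meets these levels and has size at most $\gamma$, it occurs at a time of $T_k$. Hence $|T_k|\ge\gamma(F_k/2-S)-S/\gamma$.

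Call $t\in T_k$ {\it good\/} if $(p,t)\in M$ for some $p$ with $Y_p<y_t+\varepsilon_k$. At most $2S+S/\varepsilon_k$ times of $T_k$ are not good. So the number of good times is at least
\begin{equation}\label{eq-good}
\gamma F_k/2-O(S/\varepsilon_k).
\end{equation}
Let $t$ be good, let $p$ be its partner in $M$, and let $J$ be its $k$-period. Since $Y_p<a_k$, the life of $p$ lies in $J$ and ends before $J$ does. Let $J(t)\subseteq J$ be the $(k+1)$-period containing the first time after $I_p$. It starts after $t$, because $y_t\ge a_{k+1}$. All times from $t$ until just before $J(t)$ belong to $I_p$.

At the last time of $J(t)$, the queue of $p$ has $B$ live packets. They all arrived after $p$, and after this time they all have level at least $1/4$. Hence $|J|\ge B/4$. So there are no good times for $k=K$, and (\ref{eq-good}) gives $F_K=O(S/\gamma^2)$.

{\sf Passing from $k$ to $k+1$:} Let $k<K$. Suppose first that $J(t)$ is short. Let $p'$ be the packet of the cell of $p$ that is live at the last time of $J(t)$. It is born in $J(t)$, and $Y_{p'}\ge1/4$. It determines $p$, which is the packet of the same cell that is live just before $J(t)$, and so it determines $t$. At most $4S$ of these packets $p'$ are outside $M$. Hence at most $F_{k+1}+4S$ good times have a short $J(t)$.

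Now consider the good times for which $J(t)$ is not short. A short $k$-period $J$ contains at most $1/\delta_k$ such $(k+1)$-periods. Fix one of them, $J'$, and a packet $q$. Among the good times with $J(t)=J'$, let $t$ be the first at which $q$ is raised, if any. Then $q$ is born in $J$, and the water level stays below $y_t+\varepsilon_k$ from $t$ until just before $J'$. So the raises of $q$ of size at most $\varepsilon_k$ at these times add up to at most $2\varepsilon_k$. Every good time has total raise $1$. We count large raises and packets outside $M$ separately, and find that the number of good times under consideration is at most
\[
2\varepsilon_kF_k/\delta_k+S/\varepsilon_k+S=\gamma F_k/4+O(S/\varepsilon_k).
\]

Comparing the two counts with (\ref{eq-good}) gives $F_k\le(4/\gamma)F_{k+1}+O(S/(\gamma^2\delta_k))$. Since $(4/\gamma)^k/\delta_k=(4/\gamma)^K$, we conclude that
\[
|M|\le F_0+4S=O\bigl(K\gamma^{-2}(4/\gamma)^K\bigr)S.
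\]
The choice of $K$ gives $K^2\ln K=(2+o(1))\ln m$, and so $K\ln K=(1+o(1))\Lambda$. Hence $|M|\le e^{(1+o(1))\Lambda}S$. \QED

\section{Lower Bounds}

We now show that the gains in Theorems \ref{thm-upper} and \ref{thm-unit} have the right order in the exponent.

\begin{thm}\label{thm-lower}
Consider a switch with $m$ queues of any common capacity $B\ge1$, whose values, equal or distinct, lie in $[1,1+1/m]$. Every randomized online algorithm for it has competitive ratio at least $\frac e{e-1}-e^{-(1-o(1))\Lambda}$.
\end{thm}
{\bf Proof:} Replacing all values by $1$ changes ratios by a factor of at most $1+1/m$, so we assume unit values. Let $K$ be the largest integer with $K^{K(K+1)/2}\le m$. Then $\ln K!=(1+o(1))\Lambda$, and we may assume that $K\ge2$. Put $n_K=1$, and for $0\le k<K$ put
\[
N_k=K!/k!,\qquad n_k=N_kn_{k+1},\qquad h_k=-\ln(1-1/N_k).
\]
Then $n_0=\prod_{j=1}^Kj^j\le m$ and $1/N_k\le h_k\le1/N_k+1/N_k^2$. In particular, $\sum_kh_k=O(1/K)$.

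Following the recursive scheme of \cite{B}, we define a procedure $\mbox{\sc adv}(k,F,\ell)$ for a set $F$ of $n_k$ queues and $\ell\in(0,1]$. It first injects $B$ packets into each queue of $F$. If $k=K$, it stops. Otherwise it divides $F$ into $N_k$ equal groups, puts $\ell_i=\min\{ih_k,\ell\}$, and performs the following round for $i=1,\ldots,\lceil\ell/h_k\rceil$.
\begin{enumerate}
\item Let $Bn_{k+1}$ sending times pass without arrivals, and give each the {\it label\/} $e^{\ell_{i-1}-1}$.
\item Choose a group $F'$ uniformly and independently, and call $\mbox{\sc adv}(k+1,F',\ell_i)$.
\end{enumerate}
The input is generated by one call with $k=0$ and $\ell=1$. An offline algorithm can empty $F'$ during Step 1, so it accepts every packet.

For a call, together with its subcalls, let $P$ be the number of packets injected, let $P^*$ be the number of them injected at depth $K$, and let $X$ be the sum of the labels. These numbers depend only on $k$ and $\ell$. All labels in the call are at most $e^{\ell-1}$.

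Fix a deterministic online algorithm. The {\it yield\/} of a call is the sum of the labels of those times in the call at which the algorithm sends from $F$, plus $e^{\ell-1}$ times the number of packets left in $F$ at the end. We show by downward induction on $k$ that, given any past,
\begin{equation}\label{eq-yield}
\E[\mbox{yield}]\le P/e+P^*.
\end{equation}
For $k=K$, the yield is at most $B=P^*$. For $k<K$, let $\Phi_i$ be the sum of the labels collected from $F$ in the first $i$ rounds, plus $e^{\ell_i-1}$ times the content of $F$ after these rounds. Then $\Phi_0\le Bn_k/e$. Let $L$ be the content of $F$ after Step 1 of round $i$. At that moment, the collected labels plus $e^{\ell_{i-1}-1}L$ still add up to $\Phi_{i-1}$. In expectation, $e^{-h_k}L$ of these $L$ packets lie outside $F'$. Each of them contributes at most $e^{\ell_i-1}\le e^{h_k}e^{\ell_{i-1}-1}$ to $\Phi_i$, whether or not it is sent during the subcall. The queues of $F'$ contribute the yield of the subcall. So $\E[\Phi_i-\Phi_{i-1}]$ is at most the expected yield of the subcall, and (\ref{eq-yield}) follows by summing over $i$.

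The top call has $P-Bn_0$ sending times, all with labels at most $1$. The benefit of the algorithm is at most the yield plus the sum of $1-\mbox{label}$ over these times. So its expectation is at most
\begin{equation}\label{eq-benefit}
P/e+P^*+P-Bn_0-X=\beta P+Bn_0\,(W_0(1)-1),
\end{equation}
where $W_k(\ell)=(2P/e+P^*-X)/(Bn_k)$ for a call with parameters $k$ and $\ell$. By the definition of the procedure,
\[
W_K(\ell)=1+\frac2e,\qquad W_k(\ell)=\frac2e+\frac1{N_k}\sum_i\bigl(W_{k+1}(\ell_i)-e^{\ell_{i-1}-1}\bigr).
\]
We compare this with $W(\ell)=(2-\ell)e^{\ell-1}$, which satisfies $W(1)=1$ and $W(\ell)=2/e+\int_0^\ell(W(y)-e^{y-1})\,dy$. There are at most $N_k$ rounds, and all but the last have $\ell_i-\ell_{i-1}=1/N_k+O(1/N_k^2)$. So replacing the integral by the corresponding sum costs $O(1/N_k)$. The differences $d_k=W_k-W$ therefore satisfy
\[
d_K(\ell)\le1,\qquad d_k(\ell)\le O(1/N_k)+\frac1{N_k}\sum_id_{k+1}(\ell_i).
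\]
Let $\mu_k$ be the number of calls of depth $k$ divided by $N_0\cdots N_{k-1}$. Unrolling the recurrence gives $d_0(1)\le\mu_K+O(\sum_{k<K}\mu_k/N_k)$.

It remains to bound $\mu_k$. A call of depth $k$ is identified by the round numbers $i_0,\ldots,i_{k-1}$ that lead to it. Associate with it the box $\prod_{j<k}((i_j-1)h_j,i_jh_j]$. The boxes are disjoint, and their total volume is at least $\mu_k$. Every point $y$ of a box satisfies $y_0\le1+h_0$ and $y_j\le y_{j-1}+h_{j-1}+h_j$ for $j\ge1$. After we add $h_j+2\sum_{j<l<k}h_l$ to each coordinate $y_j$, the coordinates are nonincreasing and lie in $[0,1+2\sum_lh_l]$. Hence
\[
\mu_k\le\frac{(1+O(1/K))^k}{k!}=O(1/k!),\qquad\mbox{and so}\quad d_0(1)\le O(K/K!).
\]
By (\ref{eq-benefit}) and $Bn_0\le P$, every deterministic algorithm has expected benefit at most $(\beta+O(K/K!))P$, while the optimum is always $P$. By averaging, every randomized algorithm obeys the same bound on some fixed input. Since $K/K!=e^{-(1-o(1))\Lambda}$, the theorem follows. \QED

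\appendix

\section{Proof of Lemma \ref{lem-round}}\label{app-round}

Let $x_j(t)$ be the total weight given to packets of $Q_j$ at time $t$. Each queue has a {\it deficit}, initially $0$. At time $t$, add $x_j(t)$ to the deficit of each $Q_j$. Then choose a queue with the largest deficit and reduce its deficit by $1$, or to $0$ if it is less than $1$. Serve this queue if it is nonempty, and otherwise serve any nonempty queue. Accept packets whenever possible.

We show by induction on time that, after each step, any $k$ deficits have average at most $1+\sum_{i=k+1}^m1/i$. If the chosen deficit was less than $1$, then all deficits are. Otherwise, the total deficit of a set containing the chosen queue has not increased. For a set of $k$ other queues, the average is at most the average, before the reduction, of these $k$ queues and the chosen one. That is at most $1+\sum_{i=k+2}^m1/i+1/(k+1)$, as required. So no deficit exceeds $\Delta=1+\ln m$ after a step, and $Q_j$ is chosen at least $\sum_{t\in I}x_j(t)-\Delta$ times in any interval $I$.

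Consider a maximal stretch during which $Q_j$ is nonempty, and suppose that $Q_j$ rejects a packet in it. Take the span from the arrival that starts the stretch to its last rejection. Let $I$ be the set of sending times in the span, and let $n$ be the number of packets sent from $Q_j$ in $I$. The algorithm accepts $n+B_j$ of the packets arriving at $Q_j$ in the span. At most $B_j$ of the arriving packets are live after the span, so the fractional matching gives them total weight at most
\[
\sum_{t\in I}x_j(t)+B_j\le n+\Delta+B_j\le(1+\Delta/B_j)(n+B_j).
\]
All packets arriving outside such spans are accepted, and every accepted packet is eventually sent. Multiplying by $v_j$ and summing proves the lemma. \QED

\section{Proof of Lemma \ref{lem-iso}}\label{app-iso}

We use induction on $n$, the case $n=0$ being trivial. Put $f(a)=a(1-a)$. Let $a(y)$ be the probability of $A$ when the last coordinate is fixed to $y$. Put $a_0=\inf_ya(y)$ and $\bar a=\Pr[A]$. Fix $y$, and write $a=a(y)$ and $s=a-a_0$. By the hypothesis, $\Pr[P_n\mid y]\ge a(y)-a(y')$ for every $y'$, so $\Pr[P_n\mid y]\ge s$. The convexity of the Euclidean norm and the induction hypothesis give
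\[
\E\Bigl[\sqrt{\textstyle\sum_i\one_{P_i}}\ \Big|\ y\Bigr]\ \ge\ \sqrt{f(a)^2+s^2}\ \ge\ f(a)+s^2\ \ge\ f(a)+(a-a_0)(a-\bar a).
\]
The middle inequality holds because $2f(a)+s^2\le2a-a^2\le1$. The last expression is affine in $a$ and equals $f(\bar a)$ at $a=\bar a$. Averaging over $y$ completes the proof. \QED

\end{document}
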